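# Step sizes which exclude spurious invariant sets of Newton's method

Claude

*Autonomous unpublished manuscript*

The regular zeros of a function $g:\mathbb R^n\to\mathbb R^n$ are fixed by the Newton map $f_h(x)=x-hDg(x)^{-1}g(x)$ for every step size $h$. We ask which finite sets $H\subset(0,2)$ of step sizes leave nothing else invariant: for every $C^2$ function $g$, each compact set on which $Dg$ is invertible, and which every $f_h$ with $h\in H$ maps onto itself, should consist of zeros. We prove that this holds, in any dimension, if and only if $H$ has at least three elements and one of them exceeds $1$. For polynomials in one complex variable 'three' has to be replaced by 'two'. As an application we add a second selection test to the subdivision algorithm of Dellnitz, Schütze and Sertl. With exact tests and the step sizes $\frac12,1,\frac32$, the resulting algorithm converges to the zero set of every $C^2$ function in every compact region on which $Dg$ is invertible. The original algorithm fails for an open set of functions and step sizes.

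*Keywords:* Newton's method, over-relaxation, common invariant sets, subdivision algorithm

## 1. Introduction

When the zeros of a smooth function $g:\mathbb R^n\to\mathbb R^n$ are computed as invariant objects of an iteration scheme, they have to be distinguished from the other invariant sets of that scheme. For Newton's method the usual remedy is damping. On a compact set where $Dg$ is invertible a sufficiently small step decreases $|g|$, but the required step size depends on $g$. No single step size serves all functions: for every $h$ with $|h-1|<1$ the iteration fails on an open set of initial points for some cubic polynomial (see e.g. Pal, 2026, and McMullen, 1987, for a general obstruction in higher degree).

Another remedy is to combine different step sizes. Sumi (2021) has shown that random complex step sizes from a suitable disc lead almost surely to a root of a complex polynomial. Dellnitz *et al.* (2002) work with finitely many step sizes $h\in(0,1]$. Their aim is to approximate the sets $A$ with $f_h(A)=A$ for all the corresponding Newton maps $f_h$, and their subdivision algorithm encloses these sets in a relative global attractor. They observe that two Newton maps agree only at zeros, and they expect two random step sizes generically to leave only the zeros (their Proposition 3.3 and Remark 3.4).

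Common invariant sets of different maps are often scarce, the prototype being the theorem of Furstenberg (1967) on multiplication by $2$ and $3$ on the circle. Sets which are backward invariant under all the maps $z+tR(z)$, $t\geqslant0$, with $R$ rational, have been studied by Alexandersson *et al.* (2022). We do not know of an earlier result which determines the common invariant sets of finitely many Newton maps.

In this paper we ask whether finitely many step sizes, fixed once and for all, can exclude spurious common invariant sets for *every* function. We consider compact sets on which $Dg$ is invertible, and step sizes in $(0,2)$, the range in which regular zeros attract. Our main result is that a set of step sizes works for all $C^2$ functions precisely when it has at least three elements and one of them is greater than $1$ (Theorem 4.5). Thus $\{\frac12,1,\frac32\}$ works in every dimension. On the other hand, every finite set of step sizes in $(0,1]$ fails for an open set of real functions of one variable.

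The reason is geometric. In Section 2 we show that a set which is invariant for two step sizes lies in the convex hull of the zeros it contains. An over-relaxed step carries points near a vertex of this hull to the outside, and a third step size is needed because a Newton map may collapse a continuum to a point (Section 3). In Section 4 we construct the examples which show that both conditions are necessary. For complex polynomials two step sizes are enough if one exceeds $1$, and any three are enough unless the roots have a reflection symmetry (Section 5). Finally, we draw the consequences for subdivision algorithms with exact selection tests, and we show that the expectation mentioned above does not hold as stated (Section 6).

## 2. Common invariant sets

Let $g:\mathbb R^n\to\mathbb R^n$ be of class $C^2$, let $\Omega$ be the open set on which $Dg$ is invertible, and let $Z$ be the set of zeros of $g$ in $\Omega$. On $\Omega$ we define the $C^1$ maps

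$$v(x)=-Dg(x)^{-1}g(x),\qquad f_h(x)=x+hv(x).$$

The fixed points of $f_h$ are the points $z\in Z$, and $Df_h(z)=(1-h)\,\mathrm{id}$. A compact subset of $\Omega$ contains only finitely many of them. Throughout, $H$ is a nonempty finite subset of $(0,2)$.

DEFINITION 2.1 A compact set $A\subset\Omega$ is *$H$-invariant* if $f_h(A)=A$ for all $h\in H$. It is *spurious* if $A\not\subset Z$. We call $H$ *universal* for a class of functions if no function in this class has a spurious $H$-invariant set.

EXAMPLE 2.2 Let $g$ be a polynomial with $g(\pm1)=\pm2/h$ and $g'(\pm1)=1$. Then $f_h$ interchanges $1$ and $-1$. Hence a single step size is never universal for polynomials.

### 2.1 *The location of invariant sets*

For $0<a<b$ we have

$$f_a(x)=(1-t)x+tf_b(x),\qquad t=a/b\in(0,1).\tag{2.1}$$

This leads to a statement reminiscent of the Gauss–Lucas theorem.

PROPOSITION 2.3 Let $A$ be $\{a,b\}$-invariant, where $a<b$. Then every extreme point $z$ of the convex hull $\operatorname{conv}A$ is a zero, and its only preimage in $A$ under $f_a$ is $z$. In particular, $\operatorname{conv}A$ is the polytope $\operatorname{conv}(A\cap Z)$, and $A$ contains at least two zeros if it is spurious.

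*Proof.* The point $z$ belongs to $A$, so it has a preimage in $A$ under $f_a$. Let $x$ be any such preimage. By (2.1), $z$ is a proper convex combination of the points $x$ and $f_b(x)$ of $A$. Therefore $x=f_b(x)=z$. □

### 2.2 *The size of spurious sets*

We now show that a spurious set cannot be small. Only one of the two inclusions in Definition 2.1 is needed. The use of separated sets is modelled on the construction of invariant measures in zero entropy by Ghys *et al.* (1988).

PROPOSITION 2.4 Let $0<a<b<2$, and let $X\subset\Omega$ be compact with

$$X\subset f_a(X)\cap f_b(X)\tag{2.2}$$

and $X\not\subset Z$. Then the following hold.

(a) There are $\kappa,\delta>0$ such that, for all small $\rho>0$, the set $X$ contains at least $\kappa\rho^{-\delta}$ points with mutual distances greater than $\rho$.

(b) $X$ is uncountable.

*Proof.* Small open balls around the zeros in $X$ are mapped into themselves by $f_a$ and $f_b$. Removing them from $X$ preserves (2.2). We may therefore assume that $X\neq\emptyset$ and $\min_X|v|>0$.

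(a) Call a set *$\rho$-separated* if its mutual distances exceed $\rho$. Let $N(\rho)$ be the largest cardinality of such a subset of $X$, and let $S$ attain it. Let $L\geqslant1$ be a Lipschitz constant for $f_a$ and $f_b$ on $X$, and put $\epsilon=\rho/(2L)$.

For $h\in\{a,b\}$ choose $S_h\subset X$ which $f_h$ maps bijectively onto $S$. Both $S$ and $S_h$ are $2\epsilon$-separated. Call a point of $S$ and a point of $S_h$ *partners* if their distance is at most $\epsilon$. No point has two partners, so $S$ and $S_h$ contain the same number $m_h$ of points without a partner. Adding those of $S_h$ to $S$ gives an $\epsilon$-separated set. Thus

$$N(\epsilon)\geqslant N(\rho)+m_h.$$

The function $|f_h|^2$ is bounded and Lipschitz on $X$. Hence, with $C$ independent of $\rho$,

$$\Big|\sum_{x\in S}\big(|f_h(x)|^2-|x|^2\big)\Big|=\Big|\sum_{x\in S}|f_h(x)|^2-\sum_{x\in S_h}|f_h(x)|^2\Big|\leqslant C\big(\epsilon N(\rho)+m_h\big).$$

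On the other hand,

$$\frac{|f_b(x)|^2-|x|^2}{b}-\frac{|f_a(x)|^2-|x|^2}{a}=(b-a)|v(x)|^2 .$$

Summing this identity over $S$ we obtain

$$(b-a)\,N(\rho)\min_X|v|^2\leqslant \frac{2C}{a}\big(\epsilon N(\rho)+\max(m_a,m_b)\big).$$

So there is an $\eta>0$ such that $N(\rho/(2L))\geqslant(1+\eta)N(\rho)$ for all small $\rho$. Since $N$ is monotone, (a) follows with $\delta=\log(1+\eta)/\log(2L)$.

(b) Consider the nonempty compact subsets of $X$ which satisfy (2.2). By compactness this family is closed under intersections of chains, so it has a minimal element $Y$. By (a), $Y$ is infinite, and hence its set $Y'$ of accumulation points is nonempty.

If distinct points $y_j\in Y$ converge to $y$, then preimages of the $y_j$ in $Y$ under $f_h$ are distinct, and they accumulate at a preimage of $y$. Thus $Y'$ satisfies (2.2), and $Y'=Y$ by minimality. A nonempty compact set without isolated points is uncountable. □

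## 3. The elimination of spurious sets

We want to apply an over-relaxed step near a vertex of the convex hull. Since the vertices of $\operatorname{conv}A$ may be isolated in $A$, we first pass to the set $A^*$ of *condensation points* of $A$. These are the points all of whose neighbourhoods meet $A$ in an uncountable set. By the Cantor–Bendixson theorem, $A^*$ is compact, it has no isolated points, and $A\setminus A^*$ is countable. The following lemma describes how much of the invariance passes to $A^*$.

LEMMA 3.1 Let $A$ be $H$-invariant, let $h\in H$ and let $x\in A^*$.

(a) We have $x\in f_h(A^*)$.

(b) If the restriction of $f_h$ to a neighbourhood of $x$ in $A$ has countable fibres, then $f_h(x)\in A^*$.

(c) If $b,c\in H$ are distinct, then at least one of $f_b(x)$ and $f_c(x)$ belongs to $A^*$.

*Proof.* (a) The set $A\setminus f_h(A^*)$ is open in $A$ and contained in the countable set $f_h(A\setminus A^*)$. Hence it contains no condensation point.

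(b) Otherwise $f_h$ maps a neighbourhood of $x$ in $A$ into the countable set $A\setminus A^*$. A smaller neighbourhood is then countable, which is impossible.

(c) Otherwise both $f_b$ and $f_c$ map a neighbourhood $V$ of $x$ in $A$ into $A\setminus A^*$. But every $y\in V$ is determined by its two images, since

$$y=\frac{c\,f_b(y)-b\,f_c(y)}{c-b}.$$

Thus $V$ is countable, again a contradiction. □

Together with Proposition 2.4 this yields the positive half of the main result.

PROPOSITION 3.2 Let $A$ be $H$-invariant and let $c=\max H>1$. Suppose that $|H|\geqslant3$, or that $|H|=2$ and $f_c|_A$ has countable fibres. Then $A\subset Z$.

*Proof.* Suppose that $A$ is spurious. Then $A^*\ne\emptyset$ by Proposition 2.4(b). Put $a=\min H$, and let $z$ be an extreme point of $\operatorname{conv}A^*$. By Lemma 3.1(a), $z=f_a(x)$ for some $x\in A^*$. By Lemma 3.1(c) or (b), respectively, there is a $b\in H$ with $b>a$ and $f_b(x)\in A^*$. Now (2.1) gives $x=f_b(x)=z$, so $z$ is a zero.

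It follows that $\operatorname{conv}A^*$ is a polytope whose vertices are zeros. Fix a vertex $z$. There is a linear functional $\ell$ with $\ell(z'-z)\geqslant|z'-z|$ for all vertices $z'$, and by convexity

$$\ell(x-z)\geqslant|x-z|\quad\text{for all }x\in A^*.\tag{3.1}$$

Choose points $x_j\in A^*\setminus\{z\}$ converging to $z$. Since $Df_c(z)=(1-c)\,\mathrm{id}$ is invertible, $f_c$ is injective near $z$. So $f_c(x_j)\in A^*$ for large $j$, by Lemma 3.1(b). However, as $c>1$,

$$\ell(f_c(x_j)-z)=(1-c)\,\ell(x_j-z)+o(|x_j-z|)\leqslant(1-c+o(1))\,|x_j-z|<0$$

for large $j$. This contradicts (3.1). □

REMARKS 3.3

(a) If the Newton maps are injective on the region under consideration, then two step sizes suffice as soon as one of them exceeds $1$.

(b) The restriction to $(0,2)$ cannot simply be dropped. Let $g(x)=x$ near $[-1,1]$, and let $g$ have simple zeros at $\pm2,\pm4,\pm8$. Then $\{0\}\cup\{\pm2^j: j\in\mathbb Z,\ j\leqslant3\}$ is mapped onto itself by $f_3$, $f_5$ and $f_9$.

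## 4. The construction of spurious sets

In this section we work on the real line. We start from a set which all the Newton maps send into itself, and we supply the missing preimages on very short intervals. On each of these intervals one Newton map does the covering, while all the others land in the set we started from.

### 4.1 *Completion of forward invariant sets*

LEMMA 4.1 Let $W,P_1,\dots,P_m\subset\Omega$ be disjoint compact sets with union $K$, and let $h_1,\dots,h_m\in H$. Suppose that for every $h\in H$

(i) $f_h(W)\subset W$;

(ii) $f_h(P_j)\subset W$ whenever $h_j\neq h$;

(iii) $K\subset f_h(W)\cup\bigcup_{j:\,h_j=h}f_h(P_j)$.

Then there is an $H$-invariant set $A$ with $W\subset A\subset K$.

*Proof.* Define a continuous map $F$ on $K$ by $F=\mathrm{id}$ on $W$ and $F=f_{h_j}$ on $P_j$. Let $A$ be the set of points whose entire forward orbit under $F$ stays in $K$. This set is compact and contains $W$. For $x\in A$ the point $f_h(x)$ lies in $W$ or equals $F(x)$. Hence $f_h(A)\subset A$.

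Conversely, let $y\in A$. By (iii), either $y\in f_h(W)$, or $y=f_h(x)=F(x)$ for some $x\in P_j$ with $h_j=h$. In the second case $x\in A$. Thus $A\subset f_h(A)$. □

Set $I=[-1,1]$. If $f_h(x)=y$, then the image of $x$ for another step size $h'$ is

$$\pi_{hh'}(x,y)=x+\frac{h'}{h}(y-x).$$

Given a compact set $E\subset\mathbb R$, we call $x$ *admissible* for $(h,y)$ if $x\in(-1,1)\setminus E$ and $\pi_{hh'}(x,y)\in(-1,1)$ for all $h'\in H\setminus\{h\}$. The next lemma shows that the existence of admissible points is all that has to be checked.

LEMMA 4.2 Let $E$ be a finite union of disjoint compact intervals and points, and let $g$ be a $C^\infty$ function near $E$ with $g'\neq0$. Suppose that for every $h\in H$

(a) $E\setminus I\subset f_h(E)\subset E$;

(b) for each $y$ in the closure $Y_h$ of $I\setminus f_h(E)$ there is an admissible point for $(h,y)$.

Then there is a $C^\infty$ function on $\mathbb R$, equal to $g$ near $E$, which satisfies the hypotheses of Lemma 4.1. Moreover, the following can be arranged.

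1. $W\setminus E$ is a finite union of compact intervals in $(-1,1)$, and every $f_h$ maps each of them into its interior.
2. The $P_j$ are compact intervals in $(-1,1)$, and $f_h(P_j)\subset\operatorname{int}W$ for $h\neq h_j$.
3. $Y_h$ is covered by the interiors of the intervals $f_h(P_j)$ with $h_j=h$.

*Proof.* We first choose the positions of the intervals $P_j$. Put $\Delta=\partial E\cup\{-1,1\}$, and let $\mathbb K$ be the countable field generated by $H\cup\Delta$. Admissibility is an open condition on $(x,y)$ and the $Y_h$ are compact. So there are finitely many open intervals in $(-1,1)\setminus E$ such that, for each $h\in H$ and $y\in Y_h$, one of them consists of admissible points. Choose three points in each of these intervals in such a way that all the chosen points, together with $1$, are linearly independent over $\mathbb K$. Let $G$ be the set of chosen points.

Call $x\in G$ *good* for $(h,y)$ if it is admissible, $x\ne y$, and $\pi_{hh'}(x,y)\notin G\cup\Delta$ for all $h'\neq h$. If $x\in G$ is admissible but not good, then

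$$y=x\qquad\text{or}\qquad y=\Big(1-\frac h{h'}\Big)x+\frac h{h'}\gamma\quad\text{with }h'\ne h,\ \gamma\in G\cup\Delta .$$

In either case $y$ is a $\mathbb K$-linear combination of $\{1\}\cup G$ which involves $x$ with a nonzero coefficient, and at most one other element of $G$. Such a representation is unique. Hence at most two admissible points of $G$ fail to be good, and every pair $(h,y)$ with $y\in Y_h$ has a good point.

Being good is an open condition on $y$. We thus obtain finitely many triples $(h_j,x_j,T_j)$, where $T_j$ is a compact interval and $x_j\in G$ is good for $(h_j,y)$ for all $y\in T_j$, such that the interiors of the $T_j$ with $h_j=h$ cover $Y_h$.

Choose $\epsilon>0$ so small that distinct points of $G\cup\Delta$ are more than $4\epsilon$ apart and that, whenever $|x-x_j|\leqslant\epsilon$ and $y\in T_j$, we have $x\ne y$ and

$$\pi_{h_jh'}(x,y)\in(-1,1),\qquad \operatorname{dist}\big(\pi_{h_jh'}(x,y),G\cup\Delta\big)>2\epsilon\qquad\text{for all }h'\neq h_j.\tag{4.1}$$

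Let the $P_j\subset(x_j-\epsilon,x_j+\epsilon)$ be disjoint nondegenerate compact intervals, and set

$$W=E\cup\{x\in I:\operatorname{dist}(x,G\cup\Delta)\geqslant2\epsilon\}.$$

Then $W$ is disjoint from the $P_j$. Since $\partial E\subset\Delta$, the set $W\setminus E$ is a finite union of compact intervals.

We now define the function. Near a component of $W\setminus E$ with midpoint $w$ we put $g(x)=x-w$. There $f_h(x)-w=(1-h)(x-w)$, which gives property 1. Near $P_j$ we put

$$g(x)=\exp\int^x\frac{h_j\,d\xi}{\xi-\phi_j(\xi)},$$

where $\phi_j$ is an affine map of $P_j$ onto $T_j$. The denominator does not vanish, because $P_j\cap T_j=\emptyset$. On $P_j$ we then have $f_{h_j}=\phi_j$ and $f_{h'}(x)=\pi_{h_jh'}(x,\phi_j(x))$. This gives property 3 and, by (4.1), property 2. The definitions concern neighbourhoods of finitely many disjoint compact sets, so they extend to a $C^\infty$ function on $\mathbb R$.

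Finally, (i) and (ii) of Lemma 4.1 follow from (a) and properties 1 and 2. Condition (iii) follows from (a) and property 3, because $K\subset I\cup E$. □

### 4.2 *Two families of examples*

In the first family no step overshoots, and so the extreme zeros can be end points of intervals in the invariant set.

PROPOSITION 4.3 Let $H\subset(0,1]$. Then there is a function $g\in C^\infty(\mathbb R)$ such that every function which is sufficiently $C^2$-close to $g$ on $[-2,2]$ has an $H$-invariant set containing an interval. In particular, some real polynomial has a spurious $H$-invariant set.

*Proof.* Let $E=\{\frac12\leqslant|x|\leqslant1\}$ and $g(x)=1-x^{-2}$ near $E$. There $f_h$ coincides with

$$F_h(x)=x+\tfrac h2(x-x^3).$$

Since $h\leqslant1$, the map $F_h$ is an odd increasing homeomorphism of $I$, and $F_h(\frac12)>\frac12$. Hence $f_h(E)\subset E$ and $Y_h=F_h([-\frac12,\frac12])$. If $y=F_h(x_0)$ with $|x_0|\leqslant\frac12$, then $\pi_{hh'}(x_0,y)=F_{h'}(x_0)\in(-1,1)$. So the points of $(-\frac12,\frac12)$ close to $x_0$ are admissible, and Lemma 4.2 provides $g$, $W$ and the $P_j$.

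Now let $\tilde g$ be $C^2$-close to $g$, with Newton maps $\tilde f_h$. It has zeros $z_\pm$ close to $\pm1$. On $\tilde E=[z_-,-\frac12]\cup[\frac12,z_+]$ we have $\tilde g\leqslant0$, $\tilde g'\neq0$ and $\tilde g''<0$, and therefore

$$\tilde f_h'=1-h+h\,\tilde g\tilde g''/(\tilde g')^2\geqslant0 .$$

It follows that

$$\tilde f_h(\tilde E)=[z_-,\tilde f_h(-\tfrac12)]\cup[\tilde f_h(\tfrac12),z_+]\subset\tilde E.$$

The rest of $[z_-,z_+]$ lies in a small neighbourhood of $Y_h$. By property 3 and the intermediate value theorem it is covered by the sets $\tilde f_h(P_j)$ with $h_j=h$. Properties 1 and 2 persist for $\tilde W=(W\setminus E)\cup\tilde E$. Thus Lemma 4.1 applies to $\tilde g$, $\tilde W$ and the $P_j$. The last assertion follows from the Weierstrass approximation theorem. □

In the second family the longer step collapses two intervals to isolated zeros.

PROPOSITION 4.4 Let $H=\{a,b\}$ with $0<a<b<2$. Then there is a function $g\in C^\infty(\mathbb R)$ which has an $H$-invariant set containing an interval.

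*Proof.* Put $t=a/b$ and

$$J=\Big[\frac12-\frac t8,\frac12\Big],\qquad J'=\Big[1-\frac{t(1-t)}8,1\Big],\qquad z=\frac{1+t}{2t}>1 .$$

Let $E$ be the union of $J\cup J'\cup\{z\}$ and its reflection in the origin. Define an even function near $E$ by $g(x)=(z-x)^b$ near $J$, by $g(x)=x-w$ near $J'$, where $w$ is the midpoint of $J'$, and by $g(x)=x-z$ near $z$.

On $J$ we have $f_b(x)=z$ and $f_a(x)=(1-t)x+tz$, so that $f_a(J)=J'$. Both maps send $J'$ into itself and fix $z$. Hence (a) of Lemma 4.2 holds.

It remains to check (b). For $h=b$ and any $y\in I$ the point $x=0$ is admissible, since $\pi_{ba}(0,y)=ty$. For $h=a$ we have

$$\pi_{ab}(x,y)=y+(1/t-1)(y-x),$$

and $|y|\leqslant\min J'<1$ for $y\in Y_a$. If $|y|\notin J$, then $(-1,1)\setminus E$ contains points arbitrarily close to $y$, and sufficiently close ones are admissible. If $|y|\in J$, choose $x\in(-1,1)\setminus E$ with $|x-y|<t/4$. Then $|\pi_{ab}(x,y)|<\frac34$. The assertion now follows from Lemmas 4.2 and 4.1. □

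We can now answer the question posed in the Introduction.

THEOREM 4.5 Let $n\geqslant1$. A finite set $H\subset(0,2)$ is universal for $C^2(\mathbb R^n,\mathbb R^n)$ if and only if

$$|H|\geqslant3\qquad\text{and}\qquad\max H>1.\tag{4.2}$$

The same holds for $C^\infty(\mathbb R^n,\mathbb R^n)$.

*Proof.* Sufficiency is contained in Proposition 3.2. If (4.2) fails, then $H\subset(0,1]$ or $H$ is contained in a set of two step sizes. Proposition 4.3 or 4.4 gives $g\in C^\infty(\mathbb R)$ with a spurious $H$-invariant set $A$. In dimension $n$ we take the function $(g(x_1),x_2,\dots,x_n)$ and the set $A\times\{0\}$. □

## 5. Complex polynomials

We now view a polynomial $p:\mathbb C\to\mathbb C$ as a function on $\mathbb R^2$, so that $f_h(z)=z-hp(z)/p'(z)$. Suppose that $|H|\geqslant2$ and that there is a spurious $H$-invariant set. By Proposition 2.3 every $f_h$ has at least two fixed points. Hence it is a nonconstant rational function and has finite fibres.

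PROPOSITION 5.1 A finite set $H\subset(0,2)$ is universal for polynomials in one complex variable if and only if $|H|\geqslant2$ and $\max H>1$.

*Proof.* Sufficiency follows from Proposition 3.2 and the preceding observation. Necessity follows from Example 2.2 and Proposition 4.3. □

The polynomials in Proposition 4.3 are real. We show next that for three or more step sizes such a symmetry is unavoidable. An *axis* of $p$ is a line such that reflection in it preserves the roots of $p$ with their multiplicities. The idea of detecting a real structure in a linearizing coordinate is classical (see e.g. Eremenko & van Strien, 2011).

PROPOSITION 5.2 Let $|H|\geqslant3$, and suppose that $p$ has a spurious $H$-invariant set $A$. Then there are two distinct simple roots of $p$ each of which lies on an axis of $p$.

*Proof.* By Proposition 3.2 we have $H\subset(0,1]$. Choose $a<b<c$ in $H$, and put $\lambda=1-a$ and $\mu=1-b$, so that $\lambda,\mu\in(0,1)$. By Proposition 2.4(b) and Lemma 3.1(a),(b), the set $A^*$ is nonempty and $H$-invariant. Its convex hull has at least two vertices, and these are simple roots by Proposition 2.3. We show that each vertex lies on an axis, and we may assume that the vertex is $0$.

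Apply Proposition 2.3 to the pairs $\{a,c\}$ and $\{b,c\}$. It shows that $0$ has no other preimage in $A^*$ under $f_a$ or $f_b$. By compactness, preimages in $A^*$ of points near $0$ are near $0$. Hence $f_a$, $f_b$ and their local inverses at $0$ all map the points of $A^*$ near $0$ into $A^*$.

By Koenigs' theorem (Milnor, 2006, Theorem 8.2) there is a holomorphic germ $\psi(u)=u+O(u^2)$ with $f_a(\psi(u))=\psi(\lambda u)$. For small $r>0$ let

$$\Sigma=\{u:0<|u|\leqslant r,\ \psi(u)\in A^*\}.$$

This set is nonempty, and for $0<|u|\leqslant r$ we have $u\in\Sigma$ if and only if $\lambda u\in\Sigma$. So the set of directions $u/|u|$, $u\in\Sigma$, is compact. Each of these directions is the limit of the directions of the points $\psi(\lambda^ju)\in A^*$. It therefore lies in the sector spanned by $\operatorname{conv}A^*$ at $0$, whose angle is less than $\pi$. After a rotation we may assume that $\Sigma$ lies in the closed upper half-plane and contains positive numbers $s$ tending to $0$.

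Put $\chi=\psi^{-1}\circ f_b\circ\psi$, so that $\chi'(0)=\mu$. For small positive $s\in\Sigma$ both $\chi(s)$ and $\chi^{-1}(s)$ lie in $\Sigma$. If $\alpha u^m$ were the first term of the Taylor series of $\chi$ with a nonreal coefficient, then

$$\operatorname{Im}\chi(s)=(\operatorname{Im}\alpha)s^m+O(s^{m+1}),\qquad \operatorname{Im}\chi^{-1}(s)=-\mu^{-m-1}(\operatorname{Im}\alpha)s^m+O(s^{m+1}).$$

One of these numbers would be negative. Hence $\chi$ has real coefficients.

With $t=a/b$, identity (2.1) reads

$$\psi(\lambda u)=(1-t)\psi(u)+t\psi(\chi(u)).$$

Suppose that $\psi$ has a first nonreal coefficient, of order $m\geqslant2$. Comparing imaginary parts for real $u$ gives $\lambda^m=1-t+t\mu^m$. Since $\lambda=1-t+t\mu$, this contradicts the strict convexity of $x\mapsto x^m$ on $(0,\infty)$.

Thus $\psi$ has real coefficients, and so has $f_a$. It follows that $p'/p$ is real on a real interval. Its poles and residues, that is the roots of $p$ and their multiplicities, are therefore symmetric in the real axis. □

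EXAMPLE 5.3 The function in Example 3.1(b) of Dellnitz *et al.* (2002) is $p(z)=z^3-z+1/\sqrt2$. Its roots form an isosceles triangle which is not equilateral, so only one root lies on an axis. Hence any three step sizes, for instance $0.1$, $0.5$ and $1$, exclude spurious invariant sets for this function.

## 6. A two-sided subdivision algorithm

We return to a $C^2$ function on $\mathbb R^n$. Let $Q\subset\mathbb R^n$ be compact and assume that

$$g(x)\notin\operatorname{range}Dg(x)\quad\text{for all }x\in Q\setminus\Omega.\tag{6.1}$$

Then all the zeros in $Q$ belong to $Z$. Condition (6.1) holds if $Q\subset\Omega$. It holds for every $Q$ if $g$ is a function of one real variable, or a complex polynomial, with only simple zeros.

Fix $\theta\in(0,1)$ and a sequence $(u_k)$ in $H$ which takes each value infinitely often. Let $\mathcal B_0$ be a finite collection of compact sets, called boxes, with union $Q$. We write $Q_k$ for the union of the boxes in $\mathcal B_k$ and $\operatorname{diam}(\mathcal B_k)$ for their largest diameter. The collection $\mathcal B_k$ arises from $\mathcal B_{k-1}$ as follows.

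(i) *Subdivision.* Write $Q_{k-1}$ as a finite union of compact boxes of diameter at most $\theta\operatorname{diam}(\mathcal B_{k-1})$.

(ii) *Selection.* Keep those new boxes $B$ which satisfy both

$$B\cap f_{u_k}(Q_{k-1}\cap\Omega)\neq\emptyset\tag{6.2}$$

and

$$f_{u_k}(B\cap\Omega)\cap Q_{k-1}\neq\emptyset.\tag{6.3}$$

We call this the *two-sided* algorithm. The algorithm of Dellnitz *et al.* (2002) uses only (6.2), and we call it *one-sided*. Discarding boxes without an image as well as boxes without a preimage is a standard device for a single map (see e.g. Szymczak, 1997).

In both cases the sets $Q_k$ decrease to a compact set $Q_\infty$. No point of an $H$-invariant subset of $Q$ is ever lost, and in particular $Z\cap Q\subset Q_\infty$. The following lemma adapts Lemma 2.6 of Dellnitz *et al.* (2002).

LEMMA 6.1 There is a compact set $M\subset\Omega$ such that, for either algorithm, $Q_\infty\subset f_h(Q_\infty\cap M)$ for all $h\in H$. For the two-sided algorithm $Q_\infty$ is $H$-invariant.

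*Proof.* Let $M$ be the set of all $x\in Q$ such that $Dg(x)(y-x)+hg(x)=0$ for some $y\in Q$ and $h\in H$. This set is compact, and $M\subset\Omega$ by (6.1).

Let $y\in Q_\infty$ and $h\in H$, and let $k$ run through the indices with $u_k=h$. By (6.2) there are points $x_k\in Q_{k-1}\cap M$ with $f_h(x_k)\to y$. Any limit point of $(x_k)$ is a preimage of $y$ in $Q_\infty\cap M$.

If (6.3) is also imposed, there are points $y_k\in M$ with $y_k\to y$ and $f_h(y_k)\in Q_{k-1}$. Hence $y\in M$ and $f_h(y)\in Q_\infty$. □

THEOREM 6.2 Let $g$ be of class $C^2$ and let $Q$ satisfy (6.1).

(a) If $|H|\geqslant3$ and $\max H>1$, then the two-sided algorithm converges to the set of zeros, that is $Q_\infty=Z\cap Q$. For every other finite $H\subset(0,2)$ this fails for some $g$ and $Q$.

(b) If $|H|\geqslant2$, then for either algorithm $Q_\infty=Z\cap Q$, or else the number of boxes in $\mathcal B_k$ grows at least exponentially in $k$.

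*Proof.* (a) The first assertion follows from Lemma 6.1 and Theorem 4.5. For the second, let $Q\subset\Omega$ contain a spurious $H$-invariant set.

(b) The set $X=Q_\infty\cap M$ satisfies $X\subset Q_\infty\subset f_h(X)$ for all $h\in H$. If $X\subset Z$, then $Q_\infty\subset Z$. Otherwise Proposition 2.4(a) applies to $X$. A box of diameter at most $\rho$ contains at most one point of a $\rho$-separated set. So $|\mathcal B_k|\geqslant\kappa\,(\theta^k\operatorname{diam}(\mathcal B_0))^{-\delta}$ for large $k$. □

Algorithm B of Dellnitz *et al.* (2002) treats a growing number of boxes as a sign of spurious dynamics. Part (b) shows that, once two step sizes are used infinitely often, a spurious limit always produces this sign. Our last example shows that the test (6.3) is needed in part (a).

EXAMPLE 6.3 Let $Q=[-2,-1]\cup[1,2]$ and $g(x)=\exp(-1/(3x^2))$ near $Q$. Then $g$ has no zero in $Q$, and $f_h(x)=x-\frac32hx^3$. For $h\in[0.7,1.3]$ we have

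$$f_h'<0\ \text{ on }Q,\qquad -1<f_h(1)<0,\qquad f_h(2)<-2 .$$

Since $f_h$ is odd, it is a diffeomorphism on a neighbourhood of $Q$, and $Q\subset\operatorname{int}f_h(Q)$. These properties persist under $C^2$-small perturbations of $g$, uniformly in $h$. Thus for all $H\subset[0.7,1.3]$, and for an open set of functions without zeros in $Q$, the one-sided algorithm removes no box at all.

Any fixed number of step sizes drawn independently and uniformly from $(0,1]$ lie in this range with positive probability. Hence the generic equality of the relative global attractor and the zero set, expected in Remark 3.4 of Dellnitz *et al.* (2002), does not hold for general compact $Q$.

REMARKS 6.4

(a) Theorem 6.2 concerns exact selection tests. We make no claim about their discretization by test points or about computing times. For rigorous implementations of the algorithm for a single map see Rieger (2019).

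(b) The constructions in Section 4 make free use of noninjective Newton maps. We leave open whether, for $H\subset(0,1]$ with $|H|\geqslant2$, there can be a spurious $H$-invariant set on which all the $f_h$ are injective.
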